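# Parameter-free Regret when the Adversary Foresees the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for stochastic subgradients assume that the losses do not depend on noise that has yet to arrive. We study online convex optimization against an adversary who sees the next $k$ noise values. For noise with bounded $p$-th moments, $p\in(1,2]$, we give an algorithm for unbounded domains with parameter-free regret in high probability, and a lower bound that matches its dependence on $k$ up to an absolute constant. With finite variance, foresight costs a factor of order $\log k$, even for independent signs in one dimension. With heavy tails ($p<2$), knowledge of the entire noise sequence costs only a factor $O(1/(2-p))$. For $G$-Lipschitz losses and variance $\sigma^2\le G^2/4$, the minimax expected regret on a high-dimensional unit ball is $\frac1\pi\sigma\sqrt T\log k+O(G\sqrt T)$.

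## 1 Introduction

We study online convex optimization with noisy subgradients. In each of $T$ rounds a learner picks $w_t$ from a convex set $\mathcal W$ and pays $\ell_t(w_t)$ for a convex loss $\ell_t$. It sees only $g_t=\mu_t+\xi_t$, where $\mu_t\in\partial\ell_t(w_t)$ and $\xi_t$ is noise. Its regret against $u\in\mathcal W$ is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

Without noise, *parameter-free* algorithms achieve $R_T(u)\le\epsilon+\tilde O(\|u\|\sqrt T)$ for all $u$ at once (Streeter and McMahan, 2012; Orabona and Pál, 2016). Jun and Orabona (2019) obtained this in expectation under sub-exponential noise. Zhang and Cutkosky (2022) proved a high-probability bound $\tilde O(\epsilon+\|u\|T^{1/p})$ under a $p$-th moment condition. They bound the martingale $\sum_t\langle\xi_t,w_t\rangle$ in terms of the iterates, and then cancel that bound with a regularizer.

Their method raises a question. *If regularization can cancel the noise term, does that term need to be a martingale at all?* It stops being one when the adversary learns the noise in advance, because the losses can then steer $w_t$ into alignment with $\xi_t$. Later work on noisy regret (Aggarwal, 2026; Liautaud et al., 2026) keeps the assumption that $g_t$ is unbiased given the past. Work on corrupted gradients (van Erven et al., 2021; Zhang and Cutkosky, 2025) drops it, but pays for the number or total size of the errors, which here is linear in $T$.

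We show that the martingale property is unnecessary, and we determine the cost of losing it. Seeing $k$ rounds ahead effectively raises the Lipschitz constant from $G$ to $G+\sigma\Gamma(k)$, where $\sigma$ is the noise level and
$$\Gamma(x)=\sum_{j\ge0:\ 2^j\le x}2^{j(1/p-1/2)}\ \asymp\ x^{1/p-1/2}\min\Big\{\log 2x,\ \frac1{2-p}\Big\}\qquad(x\ge1).\tag{1}$$
At $p=2$ this is a factor $\log k$. For $p<2$, the added regret $\sigma\Gamma(k)\sqrt T$ never exceeds a $p$-dependent multiple of the $\sigma T^{1/p}$ that heavy tails already force.

**Motivation:** Noise is often produced before it is used. Dither may be generated in batches or read from a shared table, and a physical disturbance may be forecast by a better-informed opponent. The usual analysis then holds only if the noise is kept secret. Our results measure what that secrecy is worth.

**Contribution and Organization:** Section 2 defines the model, and Section 3 shows that follow-the-regularized-leader loses a polynomial factor in it. Section 4 introduces regularizers that cancel the noise against the *movement* of the iterates. Section 5 makes the algorithm parameter-free. Section 6 proves that the cost of foresight in our bound is optimal jointly in $k$, $p$, $T$ and $\|u\|/\epsilon$. Section 7 finds the exact constant for $p=2$. Proofs are in the appendices.

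## 2 Preliminaries

The domain $\mathcal W\ni0$ is a closed convex subset of a separable Hilbert space, and $\|\mu_t\|\le G$. For some filtration $(\mathcal F_t)$, the noise is adapted and satisfies
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\xi_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p .$$

**Definition 1.** The adversary has *foresight* $k\in\{1,\dots,T\}$ if $\ell_t$ and $\mu_t$ are $\mathcal F_{t+k-1}$-measurable for every $t$.

Thus $\ell_t$ may depend on $\xi_t,\dots,\xi_{t+k-1}$. The case $k=1$ contains the usual model. When $k=T$, the losses are arbitrary functions of the whole noise sequence. The learner knows $G,\sigma>0$ and $p,k,T$.

We write $c,C$ for positive absolute constants, which do not depend on $p$ and may change between lines. Logarithms are natural, $a\wedge b=\min(a,b)$, and $\Pi$ is projection onto the unit ball.

For upper bounds it suffices to treat linear losses on the whole space, by the following version of a reduction of Cutkosky and Orabona (2018). Given an unconstrained iterate $\tilde w_t$, play its projection $w_t$ onto $\mathcal W$. Let $n_t$ be the unit vector along $\tilde w_t-w_t$, or zero if they coincide. For $u\in\mathcal W$ we have $\langle n_t,\tilde w_t-u\rangle\ge\|\tilde w_t-w_t\|$, so
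$$\ell_t(w_t)-\ell_t(u)\le\langle\mu_t+Gn_t,\ \tilde w_t-u\rangle .$$
Feeding back $g_t+Gn_t$ doubles $G$ and changes neither the noise nor the foresight.

## 3 Challenges

For linear losses,
$$R_T(u)=\sum_t\langle g_t,w_t-u\rangle-\sum_t\langle\xi_t,w_t\rangle+\Big\langle\sum_t\xi_t,u\Big\rangle .$$
Foresight creates a difficulty only in the middle sum. A familiar remedy for dependent data replaces $w_t$ by the predictable $w_{t-k}$ and bounds the difference by stability (Agarwal and Duchi, 2013). For $p=2$ this gives $O(\sqrt{kT})$, which is vacuous at $k=T$. For standard algorithms, some polynomial loss is real.

**Proposition 2.** *Let $\mathcal W=[-1,1]$, let $G=2$, and let the $\xi_t$ be independent uniform signs. Suppose $w_t=f(g_1+\dots+g_{t-1})$ for a fixed function $f$. If $C\le k\le T^{2/3}$, some adversary with foresight $k$ forces $\mathbb E\sup_{u\in\mathcal W}R_T(u)\ge c\,k^{1/4}\sqrt T$.*

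This covers follow-the-regularized-leader with any fixed regularizer, including the direction learner of Zhang and Cutkosky (2022). Under complete foresight such a learner has regret $\Omega(T^{2/3})$.

The iterates in this example are bounded, so their size is not the problem. The adversary profits by moving them back and forth in step with the noise. We need a learner that earns enough from each oscillation to pay for it.

## 4 Anticipated Noise via Cancellation

In this section we work on the unit ball, for $n$ rounds and with failure probability $\delta$. Replace $k$ by $k\wedge n$ and set
$$L=\log\frac e\delta,\qquad \tau=\sigma(n/L)^{1/p},\qquad \beta=\beta(n,\delta)=\big(G+3\sigma\Gamma(k\wedge n)\big)\sqrt n+(\tau+G)L .$$
For $j=0,\dots,J=\lfloor\log_2k\rfloor$, set
$$r_j=\sqrt{2^j/n},\qquad h_j=\sigma2^{j/p},\qquad a_j=3h_j/r_j .$$
Here $h_j$ is the typical size of a sum of $2^j$ noise terms. Note that $\sum_ja_j\le\beta$.

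The algorithm maintains *followers* $z^0,\dots,z^J$. Follower $j$ moves only when it must in order to stay within $r_j$ of the iterate. This is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). There is also an *anchor* $v$, which moves once every $k$ rounds.

> **Algorithm 1.** Start with $x_1=z_0^j=v_1=0$ and cut time into windows of $k$ rounds. In round $t$ of window $i$:
>
> 1. Play $x_t$. Let $\hat g_t$ be the projection of $g_t$ onto the ball of radius $G+\tau$.
> 2. For each $j$, let $z_t^j$ be the point within distance $r_j$ of $x_t$ that is closest to $z_{t-1}^j$.
> 3. Let $\rho_t$ be the largest value of $\|x_s-v_i\|$ so far in this window. Let $\Delta\rho_t$ be its increase in this round, starting each window from zero. Let $d_t$ be the vector of length $\Delta\rho_t$ along $x_t-v_i$.
> 4. Set $f_t=\sum_ja_j(z_t^j-z_{t-1}^j)+\beta d_t$ and $x_{t+1}=\Pi\big(x_t-\frac1{4\beta}(\hat g_t+f_t)\big)$.
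> 5. If the window ends, set $v_{i+1}=\Pi\big(v_i+\frac12\sum_{s\in\text{window }i}d_s\big)$.

The vector $f_t$ is a subgradient at $x_t$ of the regularizer
$$\psi_t(x)=\sum_j\frac{a_j}2\big(\|x-z_{t-1}^j\|-r_j\big)_+^2+\beta\,\Delta\rho_t\,\|x-v_i\| .$$
As in Zhang and Cutkosky (2022), its purpose is to create negative terms in the regret. Let $P_j=\sum_t\|z_t^j-z_{t-1}^j\|$, and let $M_i$ be the last value of $\rho_t$ in window $i$.

**Lemma 3.** *After any number of rounds, for every gradient sequence and every $\|u\|\le1$,*
$$\sum_t\langle\hat g_t,x_t-u\rangle\le4\beta+\frac1{4\beta}\sum_t\|\hat g_t\|^2-3\sum_jh_jP_j-\frac\beta4\sum_iM_i^2 .$$

To use these negative terms, we decompose the noise at matching scales. This is done only in the analysis. Let $\bar\xi_t=\xi_t\mathbf 1[\|\xi_t\|\le\tau]$. Set $Y_0^j=0$, and let $Y_t^j$ be the projection of $Y_{t-1}^j+\bar\xi_t$ onto the ball of radius $h_j$. Define the overflow $o_t^j=Y_{t-1}^j+\bar\xi_t-Y_t^j$, and put $V_j(I)=\sum_{t\in I}\|o_t^j\|$.

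**Lemma 4.** *For every interval $I$ and every sequence $(y_t)$,*
$$\Big|\sum_{t\in I}\langle\bar\xi_t,y_t\rangle\Big|\le\big(2h_j+V_j(I)\big)\max_{t\in I}\|y_t\|+h_j\sum_{t-1,t\in I}\|y_t-y_{t-1}\| .\tag{2}$$
*Moreover,*
$$V_j(I)\le\frac{h_j}2+\sum_{t\in I}Z_t^j,\qquad Z_t^j=\frac{\langle Y_{t-1}^j,\bar\xi_t\rangle}{h_j}+\min\Big\{\frac{\|\bar\xi_t\|^2}{2h_j},\,2\|\bar\xi_t\|\Big\}.\tag{3}$$

Applying (2) across scales follows the truncated-variation proof of Young's (1936) inequality by Łochowski (2014). We take $y_t$ to be the difference of adjacent followers, so that the last term of (2) is cancelled by Lemma 3. The quantity $V_j$ depends on the noise alone, so foresight cannot affect it. Only the anchor is handled by a delay.

The next section needs restarts, so we allow them here. A *run* is the interval from one start to the next.

**Theorem 5.** *Use Algorithm 1 for at most $n$ rounds in total, restarting it at any times determined by the observed gradients. Let $B=C_0\beta(n,\delta)$ for a suitable absolute constant $C_0\ge1$. With probability at least $1-\delta$, every initial interval $I$ of every run satisfies*
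$$\sup_{\|u\|\le1}\sum_{t\in I}\langle\mu_t,x_t-u\rangle\le B,\qquad\Big\|\sum_{t\in I}(\hat g_t-\mu_t)\Big\|\le B .$$

## 5 Parameter-free Extension

The learner never sees its true loss. However, Theorem 5 certifies a profit whenever the observed gradient sum is large. We can therefore use reward doubling (Streeter and McMahan, 2012) on certified profits, and combine time scales by adding iterates (Cutkosky, 2019).

> **Algorithm 2.** For each $i\ge0$ with $2^i\le T$, run the following copy. Play the sum of the copies' outputs.
>
> 1. Set $n_i=\lceil T/2^i\rceil$, $\delta_i=\delta2^{-2i-1}$, $B_i=C_0\beta(n_i,\delta_i)$ and $W=\epsilon_i=\epsilon2^{-i-1}$. Cut time into segments of $n_i$ rounds.
> 2. Output $\frac W{2B_i}x_t$, where $x_t$ comes from Algorithm 1 with parameters $(n_i,\delta_i)$.
> 3. If the sum of $\hat g_t$ over the current run has norm at least $4B_i$, double $W$ and restart Algorithm 1. Otherwise, if the segment has ended, halve $W$ and restart it.

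**Theorem 6.** *Let $\epsilon>0$ and $\delta\in(0,1)$. For each $u$, put $\Lambda=\log(e+\|u\|\beta(T,\delta)/\epsilon)$ and $L_\Lambda=\log(e\Lambda/\delta)$. Against any adversary with foresight $k$, with probability at least $1-\delta$, Algorithm 2 satisfies for all $u\in\mathcal W$*
$$R_T(u)\le\epsilon+C\|u\|\Big[\Big(G+\sigma\Gamma\big(k\wedge\tfrac T\Lambda\big)\Big)\sqrt{T\Lambda}+\sigma T^{1/p}(\Lambda L_\Lambda)^{1-1/p}+G\Lambda L_\Lambda\Big].$$

In particular, the rate $\tilde O(\epsilon+\|u\|T^{1/p})$ survives when the adversary knows all of the noise.

**Complexity Analysis:** In $\mathbb R^d$, Algorithm 2 uses $O(d\log(2k)\log(2T))$ space and time per round. All updates are explicit.

## 6 Lower Bounds via Coupling

Let $(\mathcal H_t)$ be any second filtration, and let the adversary choose
$$\mu_t=\mathbb E[\xi_t\mid\mathcal H_{t-1}]-\xi_t .$$
Then $g_t$ is $\mathcal H_{t-1}$-measurable and $\mu_t$ has conditional mean zero, so no learner gains on average. In the noise's own filtration, $\sum_t\mu_t$ would have order $\sqrt T$.

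With foresight, the adversary can instead let $\mathcal H$ reveal a discrete Hilbert transform of each window of noise. Conditioning then acts as triangular truncation, which amplifies by a logarithm (Kwapień and Pełczyński, 1970), and $\sum_t\mu_t$ has order $\sqrt T\log k$. Appendix D adapts this idea to heavy tails, unbounded iterates and high probability.

**Theorem 7.** *There is an absolute $\delta_0>0$ with the following property. Let $\sigma\le G$, $\delta\le\delta_0$, $\epsilon>0$ and $u\in\mathbb R$. Suppose a deterministic learner on $\mathbb R$ ensures, against every adversary with foresight $k$, that $R_T(0)\le\epsilon$ and $R_T(u)\le R$ with probability at least $1-\delta$. Then for every integer $1\le m\le T$,*
$$R\ge c|u|\Big[\Big(G+\sigma\Gamma\big(k\wedge\tfrac Tm\big)\Big)\sqrt{Tm}+\sigma T^{1/p}\big(T\wedge m\log\tfrac1\delta\big)^{1-1/p}\Big]-C^m\epsilon .$$
*The terms without $\Gamma$ are forced by losses fixed in advance.*

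The theorem extends to any dimension by placing losses and noise along $u$. It has three consequences.

**Known radius.** Take $m=|u|=1$ and $\epsilon=R$, and compare with Theorem 5. When $L\le\sqrt T$, the minimax high-probability regret on the unit ball is, up to absolute constants,
$$\big(G+\sigma\Gamma(k)\big)\sqrt T+\sigma T^{1/p}L^{1-1/p}.$$

**Unknown radius.** Suppose $\Lambda$ exceeds a large constant and $\Lambda L_\Lambda^2\le T$. Take $m\asymp\Lambda$ with $C^m\le e^{\Lambda/2}$. The bracket is at least $c\beta(T,\delta)$, and $|u|\beta(T,\delta)=\epsilon(e^\Lambda-e)$, so $C^m\epsilon$ is negligible. Hence the foresight term of Theorem 6 is optimal. If also $\delta\le1/\Lambda$, the entire bound is optimal up to an absolute constant.

**The transition at $p=2$.** By (1), the foresight term is at most $\frac C{2-p}\sigma T^{1/p}\Lambda^{1-1/p}$. For $p<2$ this is within a factor $C/(2-p)$ of what fixed losses already force. For $p=2$, foresight has the same effect as adding $\log^2(k\wedge T/\Lambda)$ to $\log(1/\delta)$.

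## 7 The Exact Constant via Long Memory

For $p=2$ and a known radius, a linear method is optimal to leading order. It takes each gradient step from a weighted average of past iterates. Set $x_t=0$ for $t\le0$, define $x_t$ by
$$G\sqrt T\,(x_t-x_{t-1})+\frac{\sigma\sqrt T}\pi\sum_{j=1}^k\frac{x_t-x_{t-j}}{j^2}=-g_t,\tag{4}$$
and use $\tilde w_t=x_{t-1}$ in the reduction of Section 2.

**Theorem 8.** *Let $p=2$ and let $\mathcal W$ be the unit ball of $\mathbb R^d$. Against foresight $k$, method (4) satisfies*
$$\mathbb E\sup_{u\in\mathcal W}R_T(u)\le\frac1\pi\sigma\sqrt T\log k+C(G+\sigma)\sqrt T .$$
*If $G\ge2\sigma$ and the noise is i.i.d. uniform on the sphere of radius $\sigma$, some adversary with foresight $k$ forces every learner to have*
$$\mathbb E\sup_{u\in\mathcal W}R_T(u)\ge\Big(1-\frac1d\Big)\frac1\pi\sigma\sqrt T\log k-C\sigma\sqrt T .$$

For $d\ge\log k$, the two bounds differ by $O(G\sqrt T)$. The constant $1/\pi$ is also the one that governs the norm of triangular truncation (Mathias, 1993).

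## 8 Conclusion

Parameter-free regret in high probability does not require the noise to be hidden from the adversary. Regularizing the movement of the iterates replaces martingale concentration on all time scales the adversary can foresee. With finite variance, each of these $\log k$ scales contributes equally to the regret. With heavy tails, the contributions form a geometric series dominated by a cost that was already present.

**Limitations:** The algorithms need $G$, $\sigma$, $p$ and an upper bound on $k$, although $k=T$ is always valid. The lower bounds assume $\sigma\le G$, and Theorem 7 is stated for deterministic learners. When $\delta>1/\Lambda$, our confidence terms differ by $\log(e\Lambda/\delta)$ versus $\log(1/\delta)$. We do not determine the exact constant in fixed dimension.

## A Failure of Follow-the-Regularized-Leader

**Proof of Proposition 2.** By setting $\mu_t=g_t-\xi_t$, the adversary can present any $g_t\in\{-1,0,1\}$. Let $K=\lceil k^{1/4}\sqrt T\rceil$ and $n=\lfloor k/3\rfloor$, so that $k\le K\le T/4$. By symmetry assume $f(0)\le0$.

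If $f\le1/2$ on the integers of $[-K,0]$, present $-1$ for $K$ rounds and then zeros. This gives $\mathbb ER_T(1)\ge K/2$.

Otherwise there are integers $s,s'\in[-K,0]$ with $|s-s'|\le n$ and $\Delta=|f(s)-f(s')|\ge n/(4K)$. A round trip of the gradient sum between integers $a<b$ contributes exactly $f(a)-f(b)$ to $\sum_tg_tw_t$. Walk to $s$ at the start and back to $0$ at the end. This contributes at least $-2$ to $\mathbb ER_T(0)$.

In between there are at least $cT/n$ windows of length $3n$. In each, the adversary looks at the noise and takes the costlier of two options: stay at $s$, or go to $s'$, wait $n$ rounds and return. Staying has mean cost zero. The second option costs at least $-\Delta-\sum_t\xi_t(w_t-f(s))$ more. The coefficients in this sum are deterministic, with Euclidean norm at least $\Delta\sqrt n$.

By Khintchine's inequality, the costlier option has mean at least $c\Delta\sqrt n-\Delta$. For large $k$, the total is at least $cT\sqrt n/K\ge ck^{1/4}\sqrt T$. ∎

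## B Cancellation for Anticipated Noise

**Proof of Lemma 3.** Write $\Delta z_t^j=z_t^j-z_{t-1}^j$. The projected gradient descent inequality with step $1/(4\beta)$ gives
$$\sum_t\langle\hat g_t+f_t,x_t-u\rangle\le2\beta+\frac1{4\beta}\sum_t\big(\|\hat g_t\|^2+\|f_t\|^2\big).\tag{5}$$
Since $\beta+\sum_ja_j\le2\beta$, Cauchy–Schwarz gives
$$\frac{\|f_t\|^2}{4\beta}\le\frac12\sum_ja_j\|\Delta z_t^j\|^2+\frac\beta2\|d_t\|^2 .$$

When follower $j$ moves, $x_t-z_t^j$ has length $r_j$ and points along $\Delta z_t^j$. Also,
$$2\langle\Delta z_t^j,z_t^j-u\rangle=\|\Delta z_t^j\|^2+\|z_t^j-u\|^2-\|z_{t-1}^j-u\|^2 .$$
Summing over $t$,
$$\sum_t\langle\Delta z_t^j,x_t-u\rangle\ge r_jP_j+\frac12\sum_t\|\Delta z_t^j\|^2-\frac12.\tag{6}$$

Within window $i$,
$$\sum_t\langle d_t,x_t-v_i\rangle=\sum_t\rho_t\Delta\rho_t=\frac12M_i^2+\frac12\sum_t\|d_t\|^2 .$$
The window sum $D_i=\sum_td_t$ has norm at most $M_i$. The anchor performs gradient descent on $-D_i$ with step $1/2$, so $\sum_i\langle D_i,v_i-u\rangle\ge-1-\frac14\sum_iM_i^2$. Therefore
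$$\sum_t\langle d_t,x_t-u\rangle\ge\frac14\sum_iM_i^2+\frac12\sum_t\|d_t\|^2-1.\tag{7}$$
Subtract $a_j$ times (6), for each $j$, and $\beta$ times (7) from (5). The squared movements cancel, and $a_jr_j=3h_j$. ∎

**Proof of Lemma 4.** For (2), write $\bar\xi_t=(Y_t^j-Y_{t-1}^j)+o_t^j$ and sum the first part by parts, using $\|Y_t^j\|\le h_j$.

For (3), let $H(y)=\|y\|^2/(2h_j)$ for $\|y\|\le h_j$, and $H(y)=\|y\|-h_j/2$ otherwise. This function is $1$-Lipschitz and $(1/h_j)$-smooth, with gradient $Y_{t-1}^j/h_j$ at $Y_{t-1}^j$. Hence
$$H(Y_t^j)+\|o_t^j\|=H(Y_{t-1}^j+\bar\xi_t)\le H(Y_{t-1}^j)+Z_t^j .$$
Sum over $I$ and use $0\le H(Y_t^j)\le h_j/2$. ∎

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Suppose a Hilbert-space martingale starts at zero, has increments of norm at most $b$, and has conditional variances summing to at most $v$. Then its norm ever reaches $x$ with probability at most $2\exp\big(-x^2/(2v+2bx/3)\big)$.

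**Proof of Theorem 5.** Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

**Step 1: concentration.** Note that $\sigma^p=\tau^pL/n$. Let $Z_t$ be adapted with $\|Z_t\|\le\|\xi_t\|\wedge\tau$. Pinelis's inequality with $b=2\tau$ and $v=\tau^2L$ gives, with probability at least $1-\delta/6$,
$$\max_{s\le n}\Big\|\sum_{t\le s}(Z_t-\mathbb E_{t-1}Z_t)\Big\|\le5\tau L.\tag{8}$$
We apply this six times.

Let $\bar v_t$ be the anchor in force in round $t-k$, whichever run that round belongs to, and let $\bar v_t=0$ for $t\le k$. It is determined by gradients observed before round $t-k$, so it is $\mathcal F_{t-1}$-measurable. If $k$ was reduced to $n$, it is identically zero. This is our only use of the bound on foresight.

Apply (8) to $\tau\mathbf 1[\|\xi_t\|>\tau]$, $\|\bar\xi_t\|^2/\tau$, $\bar\xi_t$ and $\langle\bar\xi_t,\bar v_t\rangle$. Each has conditional mean of norm at most $\sigma^p\tau^{1-p}=\tau L/n$. Thus, for all intervals $I$,
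$$\#\{t:\|\xi_t\|>\tau\}\le6L,\quad\sum_t\|\bar\xi_t\|^2\le6\tau^2L,\quad\Big\|\sum_I\bar\xi_t\Big\|+\Big|\sum_I\langle\bar\xi_t,\bar v_t\rangle\Big|\le22\tau L.\tag{9}$$

Next, $|Z_t^j|\le3\|\bar\xi_t\|$. The inequality $\min(x^2/2h,2x)\le2x^ph^{1-p}$ gives
$$\mathbb E_{t-1}Z_t^j\le\tau L/n+2h_j2^{-j}.$$
Since $\sum_jr_j\le4$, we may apply (8) to $\frac1{12}\sum_jr_jZ_t^j$. By (3) and the identity $nr_j2^{-j}=1/r_j$,
$$\sum_jr_j\big(2h_j+V_j([1,n])\big)\le C\sum_j\frac{h_j}{r_j}+C\tau L\le C\beta.\tag{10}$$

Finally, cut $[1,n]$ into fixed consecutive intervals $F_1,F_2,\dots$ of length $k$, the last possibly shorter. There are at most $2n/k$ of them. Apply (8) to $\frac13Z_t^J\mathbf e_i$ for $t\in F_i$, where the $\mathbf e_i$ are orthonormal. By (3),
$$\Big(\sum_iV_J(F_i)^2\Big)^{1/2}\le\sqrt{2n/k}\,\big(5h_J+k\tau L/n\big)+15\tau L\le C\beta .$$
The windows $I_1,I_2,\dots$ of any run are disjoint, and each meets at most two of the fixed intervals. So $\sum_iV_J(I_i)^2\le2\sum_iV_J(F_i)^2$, and
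$$\Big(\sum_i\big(2h_J+V_J(I_i)\big)^2\Big)^{1/2}\le C\beta.\tag{11}$$
From now on assume (9)–(11), which hold together with probability at least $1-\delta$.

**Step 2: clipping.** Write $\hat g_t=\mu_t+\bar\xi_t+e_t$. Then $\|e_t\|\le(2G+\tau)\mathbf 1[\|\xi_t\|>\tau]$. By (9), $\sum_t\|e_t\|\le C\beta$ and $\sum_t\|\hat g_t\|^2\le C\beta^2$. Together with (9), this proves the second claim.

**Step 3: decomposition.** Fix an initial interval of a run, and set $v_0=0$ and $M_0=0$. In window $i$,
$$x_t-u=(x_t-z_t^0)+\sum_{j=1}^J(z_t^{j-1}-z_t^j)+(z_t^J-v_{i-1})+(v_{i-1}-u).$$
We bound the absolute sum of each piece against $\bar\xi_t$.

- The first piece contributes at most $r_0\sum_t\|\bar\xi_t\|\le\tau\sqrt{6L}$.
- The piece $z_t^{j-1}-z_t^j$ has norm at most $2r_j$. By (2) and (10), these pieces together contribute at most $C\beta+\sum_{j\ge1}h_j(P_{j-1}+P_j)$.
- The piece $z_t^J-v_{i-1}$ has norm at most $r_J+M_i+M_{i-1}/2$. Apply (2) at scale $J$ in each window, then Cauchy–Schwarz and (11). Since $r_J\le\sqrt{k/n}$, the contribution is at most $h_JP_J+C\beta(1+\|M\|_2)$, where $\|M\|_2^2=\sum_iM_i^2$.
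- The vector $v_{i-1}$ is zero in the first window and equals $\bar v_t$ afterwards. By (9), the last piece contributes at most $C\tau L$.

**Step 4: cancellation.** Since $h_{j+1}\le2h_j$, the total coefficient of $P_j$ in Step 3 is at most $3h_j$. Adding Lemma 3 and Step 2,
$$\sum_t\langle\mu_t,x_t-u\rangle\le C\beta+C\beta\|M\|_2-\frac\beta4\|M\|_2^2\le C_0\beta .\qquad∎$$

## C Parameter-free Regret

**Proof of Theorem 6.** Copy $i$ has at most $2^i$ segments, and $\sum_i2^i\delta_i\le\delta$. So with probability at least $1-\delta$, Theorem 5 holds on every segment of every copy.

Fix a copy and a run $I$, and write $\mu_I=\sum_{t\in I}\mu_t$. The first claim of Theorem 5 says
$$\sum_{t\in I}\langle\mu_t,x_t\rangle\le B_i-\|\mu_I\| .$$
If the run ends by doubling, then $\|\mu_I\|\ge3B_i$ and the copy gains at least $W$. Otherwise it loses at most $W/2$. After $K$ doublings and $F\le2^i$ halvings, its total loss is therefore at most $\epsilon_i-\epsilon_i2^{K-F}$.

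Before the last round of a run, the observed sum has norm below $4B_i$. Hence $\|\mu_I\|\le5B_i+G\le6B_i$. Every other copy $i'$ loses at most $\epsilon_{i'}$, so
$$R_T(u)\le\epsilon-\epsilon_i2^{K-F}+6B_i\|u\|(K+F).$$
For $a\ge0$ and real $x$, we have $ax-\epsilon_i2^x\le a\log_2(1+a/\epsilon_i)$. Taking $x=K-F$,
$$R_T(u)\le\epsilon+6B_i\|u\|\Big[2^{i+1}+\log_2\big(1+6B_i\|u\|/\epsilon_i\big)\Big].$$
Since $B_i\le C(i+1)\beta(T,\delta)$, the bracket is at most $C(2^i+\Lambda)$.

If $\Lambda\le T$, choose $2^i\in(\Lambda/2,\Lambda]$. Then $n_i\le4T/\Lambda$ and $\log(e/\delta_i)\le CL_\Lambda$. Substituting into $\Lambda B_i$ gives the claim. If $\Lambda>T$, use $R_T(u)\le\epsilon+GT\|u\|$ instead. ∎

## D Lower Bounds

### D.1 The coupling

For an integer $\kappa\ge1$, let $U$ be the $\kappa\times\kappa$ matrix with zero diagonal and
$$U_{il}=\frac1\kappa\cot\frac{\pi(i-l)}\kappa\quad(i\ne l),\qquad\text{and put}\quad\Sigma_i=\sum_{l<i}U_{il}.$$

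**Lemma 9.** *We have $\|U\|\le1$, $U\mathbf 1=0$, $\sum_i|U_{il}|\le C\log(2\kappa)$ and $\Sigma_i\ge0$. Moreover $\sum_i\Sigma_i\ge\kappa(\frac1\pi\log\kappa-2)$, and $\sum_i\Sigma_i\ge c\kappa\log\kappa$ when $\kappa\ge3$.*

*Proof.* The matrix is circulant and antisymmetric, so $U\mathbf 1=0$. The classical identity
$$\sum_{l=1}^{\kappa-1}\cot\frac{\pi l}\kappa\,\sin\frac{2\pi ls}\kappa=\kappa-2s\qquad(0<s<\kappa)$$
shows that its other eigenvalues have modulus $|1-2s/\kappa|\le1$. The column bound and $\Sigma_i\ge0$ follow from $\cot(\pi-x)=-\cot x$ and from $0\le\cot x\le1/x$ on $(0,\pi/2]$. Finally,
$$\sum_i\Sigma_i=\sum_{1\le l<\kappa/2}\Big(1-\frac{2l}\kappa\Big)\cot\frac{\pi l}\kappa .$$
This is positive for $\kappa\ge3$, and $\cot x\ge1/x-1$ on $(0,\pi/2]$ gives the stated estimates. ∎

Take $N$ indices divided into consecutive windows. Let $\zeta_i,\zeta_i'$ be independent standard Gaussians in $\mathbb R^d$. In each window, using the matrix $U$ of that window's size, set
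$$X=U\zeta+(I-UU^\top)^{1/2}\zeta'.\tag{12}$$
The $X_i$ are independent standard Gaussians. Since $U\mathbf 1=0$, they are also independent of the window sums of $\zeta$. Let $S=N^{-1/2}\sum_i\zeta_i$ and $\operatorname{sgn}x=x/\|x\|$.

**Lemma 10.** *With $c_d=(\mathbb E\|S\|)^2/d\ge1-1/d$,*
$$\mathbb E\big\langle\mathbb E[\operatorname{sgn}X_i\mid\zeta_{<i}],\ \operatorname{sgn}S\big\rangle\ge c_d\,\Sigma_i/\sqrt N .$$
*For $d=1$, the same holds with constant $1/5$ when $\operatorname{sgn}X_i$ is replaced by $\varphi(X_i)$, where $\varphi=\Phi-\frac12$ and $\Phi$ is the standard normal distribution function.*

*Proof.* Let $\tilde X$ be $\sum_{l<i}U_{il}\zeta_l$ plus an independent Gaussian that makes it standard. The left side equals $\mathbb E\langle\operatorname{sgn}\tilde X,\operatorname{sgn}S\rangle$, and $\tilde X,S$ have correlation $\varrho=\Sigma_i/\sqrt N\ge0$.

As in Briët et al. (2010), this expectation is a power series in $\varrho$ with nonnegative coefficients. The coefficients are the squared norms of the Hermite components of $\operatorname{sgn}$. The linear component is $x\,\mathbb E\|S\|/d$, whose squared norm is $c_d$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|S\|\le1$, so $c_d\ge1-1/d$.

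For the last claim, $\varphi(x)=\frac12\mathbb E\operatorname{sgn}(x+Z)$ for standard normal $Z$. This divides the correlation by $\sqrt2$, and $c_1/(2\sqrt2)=1/(\pi\sqrt2)>1/5$. ∎

### D.2 Proof of Theorem 7

Assume $u>0$ and let $n=\lfloor T/m\rfloor$. We use linear losses on $m$ phases of at most $n$ rounds each, and zero losses and noise afterwards. It suffices to prove the bound for each of the three terms separately.

We use the usual spike distribution (cf. Bubeck et al., 2013). For $q\le1/2$ and $\chi\sim\text{Bernoulli}(q)$, the variable
$$\pm\nu(1-\chi/q),\qquad\nu=\tfrac12\sigma q^{1-1/p},\tag{13}$$
has mean zero and $p$-th moment at most $2\nu^pq^{1-p}\le\sigma^p$.

**The Lipschitz term.** This is the noiseless bound (cf. Streeter and McMahan, 2012). Without noise, the wealth $\epsilon-\sum_t\mu_tw_t$ must be nonnegative on every sequence and every prefix. Under random $\mu_t=\pm G$ it is a martingale. By Paley–Zygmund, a phase has $\sum_t\mu_t\le-G\sqrt n/2$ with probability at least $3/32$. So some such sequence multiplies the wealth by at most $11$. Concatenating $m$ of them gives $R\ge uGm\sqrt n/2-11^m\epsilon$.

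**The confidence term.** Let $q=\frac12\min\{1,\log(1/\delta)/n\}$. Let $A_j$ be the learner's gain in phase $j$ on the noiseless sequence $\mu_t=-\nu/2$. Now change phase $j$ to $\mu_t=\nu/2$ with noise $-\nu(1-\chi_t/q)$, and use zero losses afterwards. With probability $(1-q)^n>\delta$, the observations through phase $j$ are unchanged. Hence $A_j\le\epsilon+\sum_{i<j}A_i$, and so $\sum_jA_j\le2^m\epsilon$. On the noiseless sequence this gives $R\ge u\nu mn/2-2^m\epsilon$, as required.

**The foresight term.** Put $k'=k\wedge n$ and $\gamma=1/p-1/2$. If $k'\le2$, the Lipschitz term already dominates. Otherwise let
$$\kappa=k'\wedge\lceil e^{1/\gamma}\rceil,\qquad b=\lfloor k'/\kappa\rfloor,$$
with $\kappa=k'$ when $p=2$. Then $\kappa\ge3$, and $b^\gamma\log\kappa\ge c\Gamma(k')$ by (1).

A *block* has $b$ rounds and a *window* has $\kappa$ blocks. A phase has $N=\kappa\lfloor n/(\kappa b)\rfloor\ge n/(2b)$ blocks. Use (13) with $q=1/(2b)$, so that $\nu b\ge\sigma b^{1/p}/4$. It now suffices to show
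$$R\ge c\,u\,\nu b\,m\sqrt N\log\kappa-C^m\epsilon.\tag{14}$$

**Step 1: a fair game.** Under a measure $\mathbb P$, let $\zeta_1,\dots,\zeta_{mN}$ be the unit increments of a Brownian motion, one per block. Define $X$ by (12). Given these variables, draw independent signs $\theta_i$ with means $\varphi(X_i)$. Unconditionally, the $\theta_i$ are independent uniform signs, independent of the window sums of $\zeta$.

Independently, draw spikes $\chi_t$ and uniform signs $\theta_i'$. Let $\iota_i=1$ if block $i$ has no spike and $\iota_i=0$ otherwise, so that $\mathbb E\iota_i\ge1/2$. Let $\varsigma_i=\theta_i$ if $\iota_i=1$, and $\varsigma_i=\theta_i'$ otherwise. In block $i$, set
$$\xi_t=\nu\varsigma_i(1-\chi_t/q),\qquad\mu_t=\nu\iota_i(y_i-\theta_i),\qquad y_i=\mathbb E[\theta_i\mid\zeta_{<i}].$$
Then $|\mu_t|\le G$. For $p=2$ we have $b=1$, and the noise consists of independent signs of size $\nu$.

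The learner sees $\nu y_i$ in a block without spikes, and a function of $(\theta',\chi)$ in any other block. Let $\mathcal H_s$ be generated by $\theta'$, $\chi$ and the Brownian motion up to time $s$. Then
$$\bar w_i=\nu\iota_i\sum_{t\in\text{block }i}w_t$$
is $\mathcal H_{i-1}$-measurable. Define the wealth and its estimate by
$$W_i=2\epsilon-\sum_{l\le i}\bar w_l(y_l-\theta_l),\qquad Q_s=2\epsilon-\sum_{l\le\lceil s\rceil}\bar w_l\big(y_l-\mathbb E[\theta_l\mid\mathcal H_s]\big).$$
The process $Q$ is continuous, because term $l$ vanishes at $s=l-1$. Given $\mathcal H_{i-1}$, it is a bounded martingale on $[i-1,i]$. Let $s^*$ be its first zero, or $mN$ if it has none. Optional stopping on each unit interval gives $Q_{s^*}\ge0$ and $\mathbb EQ_{s^*}=2\epsilon$.

**Step 2: the adversary.** Let $S_j$ be the sum of $\zeta$ over phase $j$, and define
$$\frac{d\mathbb P'}{d\mathbb P}=\prod_{j=1}^m\Big(1-\frac12\operatorname{sgn}S_j\Big).$$
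The adversary plays the game above under $\mathbb P'$, and switches to zero losses after block $\lceil s^*\rceil$. The density is at most $(3/2)^m$, so
$$\mathbb E'Q_{s^*}\le2\epsilon(3/2)^m.\tag{15}$$

We check that this adversary has foresight $k$. The density involves only window sums. So under $\mathbb P'$ the window sums, $\varsigma$ and $\chi$ remain independent, and the laws of $\varsigma$ and $\chi$ are unchanged. Given all three, the windows are independent, and each window's conditional law depends only on its own sum, signs and spikes. Its remaining variables can therefore be generated from those and an independent seed.

Put the window sums, $\varsigma$ and the seeds in $\mathcal F_0$, and let $\mathcal F_t$ add $\chi_1,\dots,\chi_t$. The noise conditions hold by (13). Each $\mu_t$ is determined by the end of its window, which has $\kappa b\le k$ rounds.

**Step 3: anti-concentration.** Let $Z=\sum_{l\le\lceil s^*\rceil}\alpha_l\big(\theta_l-\mathbb E[\theta_l\mid\mathcal H_{s^*}]\big)$, with $\mathcal H_{s^*}$-measurable coefficients. We claim that, for an absolute $c'>0$,
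$$\mathbb P'(Z\le0\mid\mathcal H_{s^*})\ge c'.\tag{16}$$
Assume $\alpha\ne0$, and first work under $\mathbb P$ given $\mathcal H_{s^*}$. By the strong Markov property, $X$ is Gaussian with covariance at most $I$. Split $Z$ into
$$\sum_l\alpha_l\big(\theta_l-\varphi(X_l)\big)\qquad\text{and}\qquad\sum_l\alpha_l\big(\varphi(X_l)-\mathbb E[\varphi(X_l)\mid\mathcal H_{s^*}]\big).$$
Both are sub-Gaussian at scale $\|\alpha\|_2$. For the first this is Hoeffding's inequality. For the second it is Gaussian concentration, since $\varphi$ is $1$-Lipschitz. Hence $\mathbb EZ^4\le C\|\alpha\|_2^4$.

Since $|\varphi|\le1/2$, we also have $\mathbb EZ^2\ge\frac34\|\alpha\|_2^2$. Any centered variable satisfies $\mathbb P(Z\le0)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)$, which proves the claim under $\mathbb P$.

In the density, the factors of earlier phases are $\mathcal H_{s^*}$-measurable, and those of later phases integrate to one. The current factor lies in $[1/2,3/2]$. Passing to $\mathbb P'$ therefore loses at most a factor $3$, which proves (16).

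Take $\alpha=\bar w$. If $Q_{s^*}=0$ and $Z\le0$, then $W_{\lceil s^*\rceil}\le0$ and $R_T(0)\ge2\epsilon$. The learner's guarantee thus implies
$$\mathbb P'(Q_{s^*}=0)\le\delta/c'.\tag{17}$$

**Step 4: the comparator's gain.** Let $D_j=\nu b\sum_{i\in\text{phase }j}\iota_i(\theta_i-y_i)$. Under $\mathbb P$ it is centered, and $\theta$ is independent of $S_j$. By Lemmas 9 and 10,
$$\mathbb E'D_j=\frac{\nu b}2\sum_i\mathbb E[\iota_i]\,\mathbb E[y_i\operatorname{sgn}S_j]\ge c\,\nu b\sqrt N\log\kappa .$$
Within a window, $|\partial y_i/\partial\zeta_l|\le|U_{il}|$. So the Poincaré inequality gives $\mathbb E(\sum_i\iota_iy_i)^2\le CN\log^2\kappa$. It follows that
$$\mathbb E'D_j^2\le\tfrac32\mathbb ED_j^2\le C\nu^2b^2N\log^2\kappa .$$

Let $\hat D=\mathbb E[\sum_jD_j\mid\mathcal H_{mN}]$. The density is $\mathcal H_{mN}$-measurable, so this is also the conditional mean under $\mathbb P'$. By Jensen and Paley–Zygmund, for an absolute $c''>0$,
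$$\mathbb P'\big(\hat D\ge c\,\nu b\,m\sqrt N\log\kappa\big)\ge c''.$$

Take $\delta_0=c'c''/4$. By (15), (17) and Markov's inequality, with $\mathbb P'$-probability at least $c''/2$ this event holds together with
$$0<Q_{s^*}\le8\epsilon(3/2)^m/c''.$$
In that case $s^*=mN$, and
$$R_T(u)=2\epsilon-Q_{mN}+u\hat D-Z,$$
where $Z$ has coefficients $\alpha_l=\bar w_l-u\nu b\,\iota_l$. By (16), $R_T(u)$ is at least the right side of (14) with probability at least $c'c''/2>\delta$. This proves (14). ∎

## E The Exact Constant

**Proof of Theorem 8, upper bound.** By Section 2, we may analyze the unconstrained iterates on linear losses. Let $\lambda=\sigma\sqrt T/\pi$. Fix $\|u\|\le1$ and, for the analysis, set $x_t=u$ for $t>T$. Expanding squares,
$$\sum_{t=1}^T\langle x_t-x_{t-j},x_t-u\rangle=E_j-\frac j2\|u\|^2,\qquad E_j=\frac12\sum_{t\in\mathbb Z}\|x_t-x_{t-j}\|^2 .$$
Also $\sum_t\langle\mu_t,x_{t-1}-x_t\rangle\le G\sqrt T(\frac12+E_1)$. Substituting (4),
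$$\sum_{t=1}^T\langle\mu_t,x_{t-1}-u\rangle\le G\sqrt T+\frac\lambda2(1+\log k)-\lambda\sum_{j\le k}\frac{E_j}{j^2}-\sum_{t=1}^T\langle\xi_t,x_t-u\rangle.\tag{18}$$

Let $\bar x_t=\frac1k\sum_{j=k}^{2k-1}x_{t-j}$. For $t\le T$ it is square integrable, $\mathcal F_{t-1}$-measurable, and does not depend on $u$. Hence
$$\mathbb E\sup_u\sum_t\langle\xi_t,u-\bar x_t\rangle\le\sigma\sqrt T .$$

It remains to treat $x_t-\bar x_t$. Define
$$\hat x(\omega)=\frac{\sum_{t\in\mathbb Z}(x_t-x_{t-1})e^{it\omega}}{1-e^{i\omega}},\qquad\hat\xi(\omega)=\sum_{t=1}^T\xi_te^{it\omega},$$
$$A(\omega)=\frac1k\sum_{j=k}^{2k-1}e^{ij\omega},\qquad K(\omega)=\sum_{j\le k}\frac{1-\cos j\omega}{j^2}.$$
All the difference sequences have finite support. Parseval's identity gives $\sum_jE_j/j^2=\frac1{2\pi}\int_{-\pi}^\pi K\|\hat x\|^2$. Using Parseval again and then AM–GM,
$$\Big|\sum_t\langle\xi_t,x_t-\bar x_t\rangle\Big|-\lambda\sum_{j\le k}\frac{E_j}{j^2}\le\frac1{8\pi\lambda}\int_{-\pi}^\pi\frac{|1-A|^2}K\|\hat\xi\|^2\,d\omega .$$
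The right side does not depend on $u$. Since $\mathbb E\|\hat\xi\|^2\le\sigma^2T$, its mean is at most $\frac{\sigma^2T}{4\pi\lambda}\int_0^\pi|1-A|^2/K$.

For $\omega\le\pi\wedge(8/k)$, we have $|1-A|\le2k\omega$ and $K\ge ck\omega^2$. This range contributes $O(1)$ to the integral.

For $8/k\le\omega\le\pi$, we have $|A|\le\pi/(k\omega)$. Comparing $K$ with the infinite series,
$$K\ge\frac{\pi\omega}2-\frac{\omega^2}4-\frac2k=\frac{\pi\omega}2\Big(1-\frac\omega{2\pi}-\frac4{\pi k\omega}\Big).$$
The last factor exceeds $1/3$, so the integrand is at most $\frac2{\pi\omega}\big(1+C\omega+\frac C{k\omega}\big)$. The whole integral is therefore at most $\frac2\pi\log k+C$.

Returning to (18), the expected regret is at most
$$\Big(\frac\lambda2+\frac{\sigma^2T}{2\pi^2\lambda}\Big)\log k+C(G+\sigma)\sqrt T=\frac1\pi\sigma\sqrt T\log k+C(G+\sigma)\sqrt T .$$

**Lower bound.** Divide the $T$ rounds into $\lceil T/k\rceil$ nearly equal windows, whose lengths lie in $[k/3,k]$. Use the coupling (12) with $N=T$, and set
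$$\xi_t=\sigma\operatorname{sgn}X_t,\qquad\mu_t=\mathbb E[\xi_t\mid\zeta_{<t}]-\xi_t .$$
The noise is i.i.d. uniform on the sphere, and $\|\mu_t\|\le2\sigma\le G$. The adversary realizes this law by sampling each window's $\zeta$ given that window's noise, which needs foresight at most $k$.

The iterate $w_t$ depends only on $\zeta_{<t}$ and the learner's own randomness, so $\mathbb E\langle\mu_t,w_t\rangle=0$. Take $u=-\operatorname{sgn}S$, which is independent of the noise. By Lemmas 9 and 10,
$$\mathbb ER_T(u)=\sum_t\mathbb E\big\langle\mathbb E[\xi_t\mid\zeta_{<t}],\operatorname{sgn}S\big\rangle\ge\frac{c_d\,\sigma}{\sqrt T}\sum_t\Sigma_t\ge c_d\,\sigma\sqrt T\Big(\frac1\pi\log\frac k3-2\Big).$$
Since $1-1/d\le c_d\le1$, the claim follows. ∎
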